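# Must Interpolating Polynomials overfit badly when the data arrive one at a time?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A polynomial forced through $n$ noisy observations is the textbook example of overfitting. Segert [Seg24] measured the damage by the integrated variance of the fit. He proved that it is exponentially large for evenly spaced points, and for independent points from any sufficiently regular law other than the arcsine law. Is a blow-up unavoidable as a data set grows?

If $n$ is known in advance, the answer is classical. For unit noise the Gauss nodes give variance exactly $1$, and no nodes give less than $1-o(1)$ [ESVV94]. The next term was recently determined in [GBY26]. But these nodes move whenever $n$ changes, whereas a growing data set keeps its old observations. Nested nodes have mainly been studied through Leja sequences and their Lebesgue constants [CP12, Chk15, Pou26], which yield only polynomial bounds on the variance. As we will see, the standard nested ordering of the Chebyshev points does have variance of order at least $n^2$ infinitely often. We know of no earlier sequence for which bounded variance has been proved.

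We show that **there is a single infinite sequence in $[0,1]$ such that the Lagrange interpolant at its first $n$ points has integrated variance bounded independently of $n$**. By the lower bound just quoted, this is optimal up to the constant. For regression functions that are Hölder continuous of order greater than $1/2$, it follows that **exact polynomial interpolation can have bounded mean-squared error at every sample size, without discarding an observation or raising the degree above $n-1$**. We also obtain bounded variance on the circle and on the cube of any fixed dimension.

The construction starts from rotation by the golden ratio. The first step uses the factorization of the double sine function, which goes back to Shintani and Faddeev [Shi77, Fad95]. The moment estimate proved there is closely related to the moments of Sudler products studied by Zagier [Zag10] and by Aistleitner and Borda [AB20]. We derive what we need from scratch.

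## 2 Analysis of points added one at a time

Let $x_1,x_2,\dots$ be distinct points of $[0,1]$. We observe $f(x_k)+\epsilon_k$, where the $\epsilon_k$ are uncorrelated with mean $0$ and variance $1$. Let $\hat f_n$ be the polynomial of degree less than $n$ through the first $n$ observations.

**Definition 2.0.1.** *Write $\ell_{k,n}(x)=\prod_{j\le n,\,j\ne k}\frac{x-x_j}{x_k-x_j}$. The **variance** at time $n$ is*
$$V_n=\int_0^1 \operatorname{Var}\hat f_n(x)\,dx=\int_0^1\sum_{k=1}^n \ell_{k,n}(x)^2\,dx .$$

The two natural ways of adding points both fail.

- *Independent points.* We have $V_n\ge c_n|x_1-x_2|^{-2}$ for $n\geq2$, and $P(|x_1-x_2|\le 1/m)\ge 1/m$ for every $m$. Thus $\mathbb E V_n=\infty$ for every non-atomic law, including the arcsine law.
- *Nested Chebyshev points.* Take the sequence on $[-1,1]$ in [Chk15, (3.4)]. For $M=2^m$, its first $M+3$ terms are the zeros of $(1-t^2)T_M'(t)(t^2-r^2)$, where $r=\cos(\pi/2M)$. The fundamental polynomial of the node $1$ is $(1+t)T_M'(t)(t^2-r^2)/(2M^2(1-r^2))$. Its squared $L^2$ norm is at least $cM^2$.

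Our main result is the following.

**Theorem 2.1.** *There is a sequence of distinct points $x_1,x_2,\ldots\in(0,1)$ with $\sup_n V_n<\infty$. The bound holds even if $dx$ is replaced by the arcsine law in the definition of $V_n$.*

**Corollary 2.2.** *For this sequence and any $f$ that is Hölder continuous of order greater than $1/2$,*
$$1-o(1)\le \mathbb E\int_0^1(\hat f_n-f)^2\,dx\le C+o(1),$$
*where $C$ does not depend on $f$.*

*Proof.* By Cauchy–Schwarz, the $L^2$ norm of the bias is at most $1+\sqrt{nV_n}$ times the error of best uniform approximation to $f$ by polynomials of degree less than $n$. By Jackson's theorem this tends to zero. The lower bound is the inequality $V_n\ge1-O(\log^2n/n)$, valid for all nodes in the interval [ESVV94]. □

In the terminology of [MSA+22], the overfitting is *tempered*.

The proof of Theorem 2.1 has four parts. The logarithm of the node polynomial of the golden rotation is a difference of two copies of one function, attached to the two ends of the orbit. We first show that a single copy fluctuates mildly enough. We then cancel the other copy by moving each point slightly. Next we change the order of the points near the ends of the interval. Finally we estimate the variance.

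Throughout, $e(z)=e^{2\pi iz}$, $\|x\|$ is the distance from $x$ to $\mathbb Z$, and $\varphi=(1+\sqrt5)/2$, $\omega=1/\varphi=\varphi-1$. The positive constants $c,C$ may change from line to line and never depend on $n$.

### 2.1 The golden rotation

Since $\|k\omega\|\ge c/k$, the series
$$F(z)=\sum_{k\ge1}\frac{e(kz)}{2ik\sin \pi k\omega}$$
converges for $\operatorname{Im}z>0$. It satisfies
$$\operatorname{Re}F(-\bar z)=-\operatorname{Re}F(z),\qquad F(z+\tfrac\omega2)-F(z-\tfrac\omega2)=-\log(1-e(z)).\tag{1}$$
Telescoping gives
$$\sum_{k=1}^n\log(1-e(z-k\omega))=F\big(z-(n+\tfrac12)\omega\big)-F(z-\tfrac\omega2).\tag{2}$$

What matters in the next lemma is that $\tau<1/2$.

**Lemma 2.3.** *We have $|F'(x+ih)|\le C/h$ for $h>0$. Put $\tau=\log2/\log\varphi-1<0.441$. For $0<h\le h'\le1$, any $x_0$, and either sign,*
$$\int_{|x-x_0|\le h'}\exp\big(\pm2\operatorname{Re}[F(x+ih)-F(x_0+ih')]\big)\,dx\le Ch'(h'/h)^\tau .$$

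*Proof.* For $|\operatorname{Re}z|<\varphi/2$ define the analytic function
$$\Theta(z)=\int\frac{e^{2zt}}{4t\sinh t\,\sinh\omega t}\,dt,$$
where the contour is the real line, indented above $0$. When $\operatorname{Im}z>0$, move the contour upward along horizontal lines that stay a fixed distance from the poles. The integrals over these lines tend to zero. The poles $i\pi k$ contribute $F(z+\frac12)$. The poles $i\pi k\varphi$ contribute $F(\varphi z)$, because $\sin\pi k\varphi=(-1)^k\sin\pi k\omega$. Hence
$$\Theta(z)=F(z+\tfrac12)+F(\varphi z).\tag{3}$$
Let $M(h)=\sup_x h|F'(x+ih)|$. Equation (3) gives $M(h)\le Ch+M(\varphi h)$ for $h\le1$. As $M$ is bounded on $[1,\infty)$, iteration proves the first claim.

On $[-\frac12,\frac12]$ put
$$g(x)=-2\operatorname{Re}\Theta(x),\qquad Tx=\tfrac12\operatorname{sgn}x-\varphi x .$$
By (1) and (3),
$$\operatorname{Re}F(x+\tfrac12+ih)=\operatorname{Re}\Theta(x+ih)+\operatorname{Re}F(Tx+\tfrac12+i\varphi h)\qquad(x\neq0).$$
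Since $\Theta(x+ih)=\Theta(x)+O(h)$, we obtain, outside a countable set,
$$-2\operatorname{Re}F(x+\tfrac12+i\varphi^{-m})=\sum_{j=0}^{m-1}g(T^jx)+O(1).\tag{4}$$

We now bound $g$. It is odd, by (1) and (3). The same equations give
$$\Theta(z+\tfrac\omega2)-\Theta(z-\tfrac\omega2)=-\log(1+e(z)),\qquad \Theta(z+\tfrac12)-\Theta(z-\tfrac12)=-\log(1+e(\varphi z)).$$
Letting $z\to0$ shows that $g(\omega/2)=g(1/2)=\log2$. Moreover,
$$g'''(x)=-8\int_0^\infty\frac{t^2\cosh 2xt}{\sinh t\,\sinh\omega t}\,dt$$
has nonpositive Taylor coefficients. So $g(x)/x$ is a decreasing concave function of $x^2$. It agrees with $(4-8x^2)\log2$ at $x=\omega/2$ and $x=1/2$.

Let $A=[0,\omega/2]$, $B=[\omega/2,1/2]$ and $\gamma(x)=g(x)/\log2-2\varphi x$. Monotonicity and concavity give
$$0\le\gamma(x)\le2\omega^2x-8x^3<0.091\ \text{ on }A,\qquad -\omega\le\gamma(x)\le0\ \text{ on }B.$$
By the definition of $T$,
$$g(x)/\log2=\omega\operatorname{sgn}x+\gamma(x)-2\omega(Tx-x),$$
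and the last term telescopes in (4). The table lists the images of the four intervals, upper bounds $a_J$ for $2^{\omega\operatorname{sgn}x+\gamma(x)}$ on them, and a test vector $v$.

| $J$ | $TJ$ | $a_J$ | $v_J$ |
|---|---|---|---|
| $A$ | $A\cup B$ | $1.64$ | $20$ |
| $B$ | $-A$ | $1.54$ | $4$ |
| $-A$ | $(-A)\cup(-B)$ | $0.66$ | $5$ |
| $-B$ | $A$ | $1$ | $10$ |

In every row, $a_J\sum_{J'\subset TJ}v_{J'}\le2v_J$.

Prescribing which of these intervals contains each of $x,Tx,\dots,T^mx$ defines a cylinder of order $m$. If nonempty, it is an interval of length comparable to $\varphi^{-m}$. By the table, the integral of $\exp\sum_{m'\le j<m}g(T^jx)$ over a cylinder of order $m'$ is at most
$$C\varphi^{-m}2^{m-m'}=C\varphi^{-m'}\varphi^{\tau(m-m')}.$$
By the bound on $F'$, we may assume that $h=\varphi^{-m}$ and $h'=\varphi^{-m'}$, and replace $F(x_0+ih')$ by $F(x+ih')$. An interval of length $2h'$ meets $O(1)$ cylinders of order $m'$. Thus (4) proves the estimate with the minus sign. The plus sign follows from the symmetry in (1). □

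### 2.2 Cancelling the starting point

We next remove the term $F(z-\omega/2)$ from (2), up to a small error. For a sequence $(y_k)$ in $(0,1)$, regarded as lying on the circle $\mathbb R/\mathbb Z$, write
$$G_n(z)=\sum_{k=1}^n\log(1-e(z-y_k)),\qquad U_n(y,h)=\operatorname{Re}G_n(y+ih).$$
Let $D_n(y)=\#\{1\le k\le n:y_k\le y\}-ny$ on $[0,1)$, extended periodically. We also put $y_0=0$.

**Lemma 2.4.** *There is a sequence $(y_k)$ with the following properties.*

*(a) $\|y_k-y_l\|\ge c/(k-l)$ for $0\le l<k$. Any $N$ consecutive terms put between $cN|I|-1$ and $C(1+N|I|)$ points in any arc $I$.*

*(b) $|G_n'(y+ih)|\le C/h$ for $0<h\le1$.*

*(c) For $1/n\le h\le1$ and any $x$,*
$$\int_{|y-x|\le h}\exp\big(\pm2[U_n(y,1/n)-U_n(x,h)]\big)\,dy\le Ch(nh)^{0.45}.$$

*(d) If $a$ has integral zero, total variation $v$, and support in an interval of length $h\le1$, then $|\int aD_n|\le Chv$.*

*Proof.* We use the elementary estimate
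$$\#\{l<k\le l+N:k\omega\in I \bmod 1\}=N|I|+O\big(1+\sqrt{N|I|}\big).\tag{5}$$
When $N$ is a Fibonacci number the error is $O(1)$. This also covers $N|I|\leq1$. Otherwise, cut the indices into blocks of Fibonacci length comparable to $\sqrt{N/|I|}$.

Take $\eta>0$ small, and then $K=2^p$ large depending on $\eta$. In Steps 1–3, constants are independent of $\eta$ and $K$ unless written $C_*$.

**Step 1: construction.** We will set $y_k=k\omega+\delta_k \bmod 1$. Let $\chi_k$ be the periodized indicator of the interval between $k\omega$ and $k\omega+\delta_k$, multiplied by $\operatorname{sgn}\delta_k$. For a periodic distribution $E$, put
$$\mathcal CE(z)=2\pi i\sum_{j\ge1}\hat E(j)e(jz).$$
Let $H$ be the boundary distribution of $\pi^{-1}\operatorname{Im}F(z-\omega/2)$, so that $\mathcal CH(z)=F(z-\omega/2)$. By (2),
$$G_n(z)-F\big(z-(n+\tfrac12)\omega\big)=\mathcal C\Big(\sum_{k\le n}\chi_k-H\Big)(z).\tag{6}$$

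Fix a smooth even function $\rho$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\lambda_m=K2^{-m}$, and let $P_m$ multiply the $j$th Fourier coefficient by $\rho(j\lambda_m)$. The function $(P_m-P_{m-1})H$ is the convolution of $\operatorname{Im}F'(\cdot-\omega/2+i\lambda_m)$ with a kernel of $L^1$ norm $O(\lambda_m)$. It has a primitive of the same form, with a kernel of norm $O(\lambda_m^2)$. Lemma 2.3 therefore gives
$$\|(P_m-P_{m-1})H\|_\infty\le C,\qquad (1-P_m)H\text{ has a continuous primitive bounded by }C\lambda_m.\tag{7}$$

Call the indices $2^m\le k<2^{m+1}$ *generation $m$*. In generations $m<p$ take $\delta_k=0$ and $\psi_m=r_m=R_m=0$. For $m\ge p$ define recursively
$$\psi_m=P_m(H-R_{m-1})-P_{m-1}(H-R_{m-2}),$$
$$\delta_k=2^{-m}\big(\psi_m(k\omega)+\theta_k\big)\qquad(k\text{ in generation }m),$$
$$r_m=\sum_{k\text{ in generation }m}\chi_k-\psi_m,\qquad R_m=\sum_{j\le m}r_j .$$
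The numbers $\theta_k\in[-\eta,\eta]$ are chosen below. Since $P_{p-1}H=0$, we have $\sum_{j\le m}\psi_j=P_m(H-R_{m-1})$. Each generation thus supplies one more frequency band of $H$ and corrects the errors of its predecessors.

**Step 2: size and separation.** Put $B=p^3$. We show by induction that $\|\psi_m\|_\infty\le B$, and that the $\theta_k$ can be chosen so that
$$\|y_k-y_l\|\ge\eta2^{-m}/16\qquad(k\text{ in generation }m,\ 0\le l<k).\tag{8}$$
This is clear for $m<p$. Suppose that it holds in all generations $j<m$. Bernstein's inequality gives $\|\psi_j'\|_\infty\le CB2^j/K$.

At a point $y$, the only indices of generation $j$ contributing to $\sum\chi_k(y)$ have $\|k\omega-y\|\le(B+1)2^{-j}$. For such indices, $\delta_k=2^{-j}(\psi_j(y)+O(1))$. Counting with (5) gives $\|r_j\|_\infty\le C\sqrt B$.

On an interval of length $\lambda_m=2^{-(m-p)}$, the function $R_{m-p}$ has $O(1/\eta)$ unit jumps by (8), and its smooth part has variation $O(B/K)$. The kernel of $P_m-P_{m-1}$ has mean zero and decays rapidly at scale $\lambda_m$. Hence $\|(P_m-P_{m-1})R_{m-p}\|_\infty\le C/\eta$. From
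$$\psi_m=(P_m-P_{m-1})(H-R_{m-2})-P_mr_{m-1}$$
we conclude that $\|\psi_m\|_\infty\le C(1/\eta+p\sqrt B)\le B$ for large $p$.

Now choose the $\theta_k$ in order. Consider the earlier points within $2\eta2^{-m}$ of $k\omega+2^{-m}\psi_m(k\omega)$. By (8), at most two come from $y_0$ and the generations up to $m-6$. Each remaining generation $j$ contributes at most one: the map $y\mapsto y+2^{-j}\psi_j(y)$ has derivative at least $1/2$, so that generation is $c2^{-j}$-separated. These eight points exclude a set of values of $\theta_k$ of length at most $\eta$. We can therefore satisfy (8).

**Step 3: the error.** Call $E$ *small at stage $m$* if, for every arc $I$,
$$\Big|\int_IE\Big|\le C\eta|I|+C_*2^{-m}.$$
For distributions, the integral means the increment of a continuous primitive.

Consider the first $N$ indices of generation $m\geq p$. We claim that
$$\sum\chi_k-N2^{-m}\psi_m\quad\text{is small at stage }m.\tag{9}$$
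Indeed, $\int_I\sum\chi_k=\sum_{k\omega\in I}\delta_k+O(B^22^{-m})$. Cut $I$ into arcs of length $\sqrt K2^{-m}$ and one shorter remainder. On each full arc, $\psi_m$ varies by $O(B/\sqrt K)$, and (5) counts $N2^{-m}\sqrt K+O(K^{1/4})$ points. The error per unit length is $O(\eta+BK^{-1/4})=O(\eta)$, which proves (9). In particular, $r_m$ is small.

Next put $X_m=(1-P_m)(H-R_{m-1})$. The variation of $R_{m-1}$ on intervals of length $\lambda_m$ is at most $C_*$. A primitive of $(1-P_m)R_{m-1}$ is the convolution of $R_{m-1}$ with a bounded odd kernel that decays rapidly at scale $\lambda_m$, so it is at most $C_*\lambda_m$ in absolute value. With (7), this shows that $X_m$ is small. So is $\psi_m=X_{m-1}-X_m-r_{m-1}$. For $n$ in generation $m$,
$$\sum_{k\le n}\chi_k-H=-X_m-\psi_m+\sum_{2^m\le k\le n}\chi_k,$$
and this is small by (9).

At $z=x+ih$, the kernel of $E\mapsto(\mathcal CE)'(z)$ is $O((h+\|y-x\|)^{-2})$, and its derivative is $O((h+\|y-x\|)^{-3})$. Integrating by parts in (6) gives
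$$\big|G_n'(z)-F'\big(z-(n+\tfrac12)\omega\big)\big|\le\frac{C\eta}{h}+\frac{C_*}{nh^2}\qquad(0<h\le1).\tag{10}$$
Enlarging $C_*$ covers $n<K$. Fix $\eta$ so that $C\eta\le1/250$ here, and then fix $K$.

**Step 4: the four properties.** We have $|\delta_k|\le C/k$. If $(k-l)/k$ is sufficiently small, the separation in (a) follows from that of the multiples of $\omega$. Otherwise it follows from (8). Separation gives the upper count. For the lower count, take $C/|I|$ consecutive indices with $C$ large. In the later half of them $|\delta_k|<|I|/3$, and by (5) some $k\omega$ lies in the middle third of $I$.

Part (b) follows from (10) and Lemma 2.3 when $h\ge1/n$. For smaller $h$, separation gives $|G_n''(y+ih)|\le C/h^2$, which we integrate.

Integrating (10) between heights $1/n$ and $h$ gives an error of at most $\log(nh)/250+C$. Part (c) follows from Lemma 2.3 and (b), since $\tau+2/250<0.45$.

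For (d), note that $\operatorname{Im}G_n=-\pi D_n+\text{const}$ on the real line. Expand a primitive of $G_n$ to first order about $x+ih$. At a real point $y$ with $|y-x|\le h$, the remainder $\int_{x+ih}^y(y-\zeta)G_n'(\zeta)\,d\zeta$ is $O(h)$ by (b). So a primitive of $D_n$ is within $Ch$ of an affine function on the support of $a$. Integration by parts finishes the proof. □

### 2.3 Reordering near the endpoints

We will map $(0,1)$ to itself by $x=\sin^2(\pi y/2)$, which sends Lebesgue measure to the arcsine law. An extra node near an endpoint then changes the node polynomial there by a factor of order $n^{-2}$. The number of nodes near each endpoint therefore has to be controlled, on average, to within a fraction of a node.

Use the coordinate
$$u(y)=\log\tan(\pi y/2),\qquad dy=\frac{du}{\pi\cosh u},$$
and call $|u(y)|$ the *depth* of $y$. We have $\|y\|\asymp e^{-|u(y)|}$. In integrals with respect to $u$, discrepancy functions are evaluated at $y(u)$.

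Let $Y_n=\{y_1,\dots,y_n\}$. For a second sequence $(y_k^*)$, define $Y_n^*$ and $D_n^*$ in the same way as $Y_n$ and $D_n$.

**Lemma 2.5.** *There is a sequence $(y_k^*)$ of distinct terms of $(y_k)$ with the following properties.*

*(a) All points of $Y_n\cup Y_n^*$ have depth at most $\log n+C$. The set $Y_n\triangle Y_n^*$ has $O(1)$ points in each unit interval of $u$, and each of its points $y_k$ satisfies $|k-n|\le Ce^{|u(y_k)|}$.*

*(b) For $-\log n\le a\le b\le\log n$,*
$$\Big|\int_a^b\big(2D_n^*+\tfrac12\operatorname{sgn}u\big)\,du\Big|\le\tfrac98(b-a)+C.$$

*Proof.* **An exchange rule.** Let $A,B$ be disjoint intervals and put $\lambda=\min(|A|,|B|)$, with lengths measured in $y$. Whenever $y_k\in A\cup B$, we choose one of the two intervals and output the earliest unused term of the sequence in it. Let $q(n)$ be the number of terms output from $A$ by time $n$, minus $\#(Y_n\cap A)$. The corresponding surplus in $B$ is $-q(n)$.

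Let $c_0\le1$ be the constant in the lower count of Lemma 2.4(a). Suppose that a target $t(n)$ has $t(0)=0$ and, for some $\alpha_\pm\geq0$,
$$-\alpha_--c_0\lambda(n-m)\le t(n)-t(m)\le\alpha_++c_0\lambda(n-m)\qquad(m\le n).$$
Choose $A$ at time $k$ exactly when $q(k-1)<t(k-1)$. Then
$$-\alpha_+-3\le q(n)-t(n)\le\alpha_-+3.\tag{11}$$
To see this, suppose that $q(n)<t(n)$, and let $m<n$ be the last time with $q(m)\ge t(m)$. At time $m+1$ the surplus drops by at most one. After that it never drops, and it rises whenever $y_k\in B$, which happens at least $c_0\lambda(n-m-1)-1$ times. This proves the lower bound. The upper bound is symmetric.

We run this rule on many disjoint pairs of intervals, leaving all other terms in place.

**Round 1: balancing the two ends.** Let $M\ge5$ be a large integer. For $j\ge1$ use the pair
$$A_j=\{jM<-u<jM+1\},\qquad B_j=\{jM<u<jM+1\}.$$
Let $Q_j(n)$ be the average of $D_n$, with respect to $dy$, over $\{u<-jM\}$. The target for the surplus $q_j$ is
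$$t_j(n)=-Q_{j+1}(n)-\sum_{i>j}q_i(n).$$
The sum is finite and each decision uses only the past, so the rules can run simultaneously.

Apart from a drift of $O(e^{-(j+1)M})$ per step, $t_j$ changes only when $y_k$ has depth greater than $(j+1)M$, and then by at most $2$. Thus
$$|t_j(n)-t_j(m)|\le C+C(n-m)e^{-(j+1)M},$$
with $C$ independent of $M$. Since $\lambda\ge ce^{-jM}$, we can fix $M$ so that (11) applies. This gives
$$Q_{j+1}+\sum_{i\ge j}q_i=O(1).$$

By Lemma 2.4(d), $Q_{j+1}-Q_j=O(1)$, so every $q_j$ is $O(1)$. The same part of the lemma shows that
$$\int_a^bD_n\,du=(b-a)Q_j+O(1)$$
when $0\le b-a\le1$ and $\big||a|-jM\big|\le M$. This holds at both ends of $(0,1)$, since they are adjacent on the circle. On such an interval, the exchanges add $\sum_{i\ge j}q_i+O(1)$ to the discrepancy. The discrepancy $\tilde D_n$ after Round 1 therefore satisfies
$$\Big|\int_a^b\tilde D_n\,du\Big|\le C(1+b-a)\qquad(a\le b).\tag{12}$$

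**Round 2: improving the constant.** Treat each end separately. Let $N_n(s)$ be the number of the first $n$ points from Round 1 lying beyond depth $s$ at that end, minus $n$ times the length of this region. It equals $\tilde D_n$ at the left end and $-\tilde D_n$ at the right end.

Let $L$ be a large multiple of $2M$. Constants are independent of $L$ unless indicated. For $j\ge1$ put
$$b_j(n)=\int_{jL}^{(j+1)L}N_n(s)\,ds .$$
By (12), $|b_j|\le CL$. We claim that
$$-C(n-m)e^{-jL}\le b_j(n)-b_j(m)\le L+C(n-m)e^{-jL}.\tag{13}$$
A point of depth $s$ at this end adds $\min(L,(s-jL)_+)$ to $b_j$, and the downward drift is $O(e^{-jL})$ per step. This gives the lower bound.

For the upper bound, order $y_{m+1},\dots,y_n$ by their distance from $0$ on the circle, and note that Round 1 changes depths by at most one. The first point contributes at most $L$. For $i\ge2$, the $i$th point is at distance at least $ci/(n-m)$ from $0$, by separation. It contributes at most $\log^+(C(n-m)e^{-jL}/i)$. Now use $\sum_i\log^+(X/i)\le X$.

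Put $s_j=jL-L/2$. At the chosen end, let $B$ consist of the depths in $(s_j+2,s_j+2+1/L)$, and let $A$ consist of those in $(s_j+3,s_j+3+1/L)$. These intervals were not used in Round 1. Their surplus $q_j'$ has the target
$$t(n)=-b_j(n)-\min(L/4,\,ne^{-jL}).$$
Here $\lambda\ge cL^{-1}e^{L/2}e^{-jL}$. For large $L$, (13) lets us apply (11) with $\alpha_+=0$ and $\alpha_-=L$. Hence $|q_j'|\le CL$ at all times, and
$$|b_j+q_j'-L/4|\le L/2+3\qquad\text{when }(j+1)L\le\log n.\tag{14}$$

This exchange alters $N_n$ only at depths between $s_j+2$ and $s_j+4$, and by at most $|q_j'|$. It changes the integral of $N_n$ by $q_j'(1+O(1/L))=q_j'+O(1)$. Now sum (14) over consecutive blocks. Each correction lies in the preceding block, but this affects only the two end terms. The final excess count $N_n^*$ thus satisfies
$$\Big|\int_a^b\big(N_n^*(s)-\tfrac14\big)\,ds\Big|\le\Big(\frac12+\frac CL\Big)(b-a)+C_L\qquad(0\le a\le b\le\log n).$$
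Fixing $L$ large and combining the two ends proves (b).

Finally, $\|y_k\|\ge c/k$, and the depths of $y_k$ and $y_k^*$ differ by at most $2$. All surpluses are bounded. In each exchange interval, the points of $Y_n\triangle Y_n^*$ are therefore among the $O(1)$ terms of that interval immediately before or after time $n$. The lower count in Lemma 2.4(a) gives the rest of (a). □

### 2.4 Estimating the variance

We take
$$x_k=\sin^2(\pi y_k^*/2).$$
Fix $n\ge3$. By Lemma 2.5(a), $Y_n^*\subset Y_{Cn}$. Its points are therefore at least $c/n$ from one another and from the endpoints. Put $d(y,S)=\min(1,n\operatorname{dist}(y,S))$, and define the positive function
$$w(y)=\frac{\prod_{z\in Y_n^*}|\cos\pi y-\cos\pi z|}{d(y,Y_n^*)},$$
extended by continuity at the nodes.

For integers $|i|\le\log n$, let $J_i$ be the set of $y$ for which $i$ is the nearest such integer to $u(y)$. Put $h_i=e^{-|i|}$, so that $|J_i|\asymp h_i\ge1/n$.

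**Lemma 2.6.** *The function $w$ has the following properties.*

*(a) $w(y)\asymp w(z)$ when $|y-z|\le1/n$.*

*(b) There is $c_1>0$ such that, if an interval $I\subset[0,1]$ meets $J_i$ and $|I|\le c_1h_i$, then*
$$\int_Iw^2\int_Iw^{-2}\le C|I|^2(1+n|I|)^{0.9}.$$

*(c) There are numbers $W_i>0$ such that*
$$\int_{J_i}(w/W_i)^{\pm2}\le Ch_i(nh_i)^{0.45},\qquad \frac{W_i^2}{W_j^2}\le C\,\frac{h_i}{h_j}\,e^{9|i-j|/4}.$$

*Proof.* Let $\nu_m=\sum_{z\in Y_m}\delta_z-m\,dz$, and define $\nu_n^*$ similarly. With $u=u(y)$, $v=u(z)$ and $\kappa(t)=\log(1-e^{-2|t|})$,
$$\log|\cos\pi y-\cos\pi z|=|u-v|+\kappa(u-v)-\log(2\cosh u\cosh v).$$
The integral of the left side over $z\in(0,1)$ is $-\log2$, independently of $y$. Since $\nu_n^*$ has mass zero,
$$\log\big(w(y)\,d(y,Y_n^*)\big)=Z(u)+\int\kappa(u-v)\,d\nu_n^*,\tag{15}$$
where $Z$ is a function with $Z'=2D_n^*$.

Put $W_i=e^{Z(i)}$. Lemma 2.5(b) gives the stated bound on $W_i/W_j$. It also gives $Z(u)=Z(i)+O(1)$ on $J_i$ and its neighbors. For the two outermost intervals, we use in addition that $D_n^*=O(1)$ there, and that $D_n^*=O(ne^{-|u|})$ beyond depth $\log n+C$.

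To handle the integral in (15), introduce
$$\beta_h(t)=\tfrac12\log\Big(1+\frac{\sinh^2\pi h}{\sin^2\pi t}\Big)\qquad(0<h\le1).$$
This function has integral $\pi h$, is at most $Ch^2/\|t\|^2$, and equals $\log^+(h/\|t\|)+O(1)$. Directly from the definitions,
$$U_m(y,h)-U_m(y,0)=\int\beta_h(y-z)\,d\nu_m(z).\tag{16}$$
For $m\le Cn$, separation therefore gives
$$U_m(y,0)=U_m(y,1/n)+\log d(y,Y_m)+O(1).\tag{17}$$

We first compare the two kernels against $\nu_n$. Take $h=\|y\|$ and $\phi(z)=\kappa(u(y)-u(z))+\beta_h(y-z)$. The logarithmic singularities cancel. So $\phi$ is continuous on the circle, is smooth except at $y$ and $0$, and satisfies
$$|\phi^{(r)}(z)|\le Ch^2(h+\|z-y\|)^{-2-r}\qquad(r=0,1,2).$$
Split $\phi$ by a smooth partition of unity at the scales $2^lh$ around $y$. Lemma 2.4(d), applied to the derivative of the $l$th piece, bounds the integral of that piece against $\nu_n$ by $C4^{-l}$. Hence $\int\phi\,d\nu_n=O(1)$.

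For $y$ in or next to $J_i$, we may replace $h$ by $h_i$. If $h\asymp h_i$, this follows from (16) and Lemma 2.4(b). Otherwise $y$ is much closer than $1/n$ to an endpoint, it is at least $c/n$ from $Y_n$, and both integrals in question are $O(1)$. Thus
$$\int\kappa(u-v)\,d\nu_n=-\int\beta_{h_i}(y-z)\,d\nu_n+O(1).\tag{18}$$

We now account for the reordering, by showing that locally it only changes the time $n$. Let $I$ be as in (b), and consider the points $y_l$ with $l\geq1$ and $|l-n|\le C/h_i$. For large $C$, they include all points of $Y_n\triangle Y_n^*$ whose $u$-distance from $J_i$ is at most $2$. They are $ch_i$-separated by Lemma 2.4(a). Let $y_k$ be the one closest to $I$. If $c_1$ is small, all the others are at least $ch_i$ from $I$. Define
$$m=\begin{cases}k,&y_k\in Y_n^*\setminus Y_n,\\ k-1,&y_k\in Y_n\setminus Y_n^*,\\ n,&\text{otherwise.}\end{cases}$$
Then $Y_m$ and $Y_n^*$ agree within distance $ch_i$ of $I$, so $d(y,Y_m)\asymp d(y,Y_n^*)$ on $I$.

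For $y\in I$, replace $\nu_n$ by $\nu_n^*$ on the left of (18) and by $\nu_m$ on the right. On the left, the points other than $y_k$ contribute $O(1)$, by Lemma 2.5(a) and the exponential decay of $\kappa$. On the right they contribute $O(1)$ by separation, and the continuous part contributes $\pi h_i|m-n|=O(1)$. If $y_k$ is added or removed, its contributions to the two sides agree up to $O(1)$. Combining this with (15)–(17),
$$\log\frac{w(y)}{W_i}=U_m(y,1/n)-U_m(y,h_i)+O(1)\qquad(y\in I).\tag{19}$$

Part (a) now follows from Lemma 2.4(b), by chaining a bounded number of such intervals. That lemma also shows that $U_m(y,h_i)$ is constant on $I$ up to $O(1)$, and that the right side of (19) is bounded if $nh_i$ is bounded. If $nh_i$ is large, then $m\asymp n$ and $U_m(y,1/n)=U_m(y,1/m)+O(1)$. Lemma 2.4(c) at scale $\max(|I|,1/m)$ then gives (b). The same estimate at scale $h_i$ gives (c), since $J_i$ is covered by $O(1)$ intervals $I$. □

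*Proof.* (of Theorem 2.1)

Since $dx\le\frac\pi2\,dy$, it suffices to bound the variance integrated in $y$, that is, against the arcsine law. The fundamental polynomial of the node $z\in Y_n^*$ has modulus
$$\frac{w(y)}{w(z)}\cdot\frac{\pi\, d(y,Y_n^*)\sin\pi z}{n|\cos\pi y-\cos\pi z|}.$$
We have $|\cos\pi y-\cos\pi z|\ge c|y-z|(\sin\pi z+|y-z|)$. By separation and Lemma 2.6(a), the sum over the nodes can be replaced by $Cn$ times an integral. The variance is therefore at most
$$Cn\int_0^1\!\!\int_0^1\frac{w(y)^2}{w(z)^2}\,\frac1{(1+n|y-z|)^2}\Big(\frac{\sin\pi z}{\sin\pi z+|y-z|}\Big)^2dy\,dz.\tag{20}$$

*Near pairs.* First take $z\in J_j$ and $|y-z|\le c_1h_j/4$, for any $j$, and drop the last factor. The pairs with $|y-z|\le1/n$ contribute $O(1)$ by Lemma 2.6(a). For $\delta=2^r/n$ with $r\ge1$, the pairs with $\delta/2<|y-z|\le\delta$ are covered by $O(1/\delta)$ squares $I\times I$, where $|I|\le2\delta$ and Lemma 2.6(b) applies. They contribute at most
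$$Cn\cdot\delta^{-1}\cdot(n\delta)^{-2}\cdot\delta^2(n\delta)^{0.9}=C2^{-r/10},$$
which is summable in $r$.

*Far pairs.* For the remaining pairs in $J_i\times J_j$ we have $|y-z|\ge c\rho_{ij}$, where $\rho_{ij}=\max(h_i,h_j)$ if $ij\ge0$ and $\rho_{ij}=1$ otherwise. In both cases $\rho_{ij}^2=h_ih_je^{|i-j|}$. By Lemma 2.6(c), their contribution is at most
$$\frac Cn\cdot\frac{h_j^2}{\rho_{ij}^4}\cdot\frac{h_i}{h_j}e^{9|i-j|/4}\cdot h_ih_j(n^2h_ih_j)^{0.45}
=Cn^{-0.1}(h_ih_j)^{0.45}e^{|i-j|/4}.$$
This is at most $Cn^{-0.1}e^{-0.2(|i|+|j|)}$, which is summable in $i$ and $j$. Thus (20) is bounded independently of $n$. □

## 3 Other domains

The circle has no endpoints, so no reordering is needed.

**Theorem 3.1.** *Let $(y_k)$ be the sequence of Lemma 2.4. Interpolation at $e(y_1),\dots,e(y_n)$ by complex polynomials of degree less than $n$ has integrated variance on the unit circle bounded independently of $n$. For odd $n$, the same holds for trigonometric interpolation of degree $(n-1)/2$.*

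*Proof.* Put $w(y)=e^{U_n(y,1/n)}$. By (17), the $k$th fundamental polynomial has modulus at most
$$\frac{Cw(y)}{w(y_k)(1+n\|y-y_k\|)}.$$
By Lemma 2.4(b) and (c), the estimate for near pairs now applies at every distance. The trigonometric fundamental functions have the same moduli as the complex ones. □

In several variables, a finite set $\Lambda\subset\mathbb N_0^d$ is called *lower* if decreasing a coordinate of one of its elements never leaves $\Lambda$. With $(x_k)$ from Theorem 2.1, attach to each $\alpha\in\mathbb N_0^d$ the point $(x_{\alpha_1+1},\dots,x_{\alpha_d+1})$ and the monomial $t^\alpha$.

**Theorem 3.2.** *For each $d$ there is an enumeration of $\mathbb N_0^d$ whose initial segments are lower sets, such that interpolation at the first $n$ points by the first $n$ monomials has integrated variance on $[0,1]^d$ at most $C^d$ for every $n$.*

*Proof.* Let $\mathcal I_m$ denote interpolation at $x_1,\dots,x_m$, with $\mathcal I_0=0$. Interpolation on a lower set is uniquely solvable and is given by the standard formula [CCS14]
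$$\sum_{\alpha\in\Lambda}\bigotimes_{i=1}^d(\mathcal I_{\alpha_i+1}-\mathcal I_{\alpha_i}).$$
If $\Lambda$ is a box, this is a tensor product, and its variance is at most $(\sup_nV_n)^d$.

Enumerate $\mathbb N_0^d$ by enlarging a box one face at a time, cycling through the directions and filling each new face in lexicographic order. Every initial segment is a union of at most $d$ lower boxes. The formula above is linear in the indicator of $\Lambda$. By inclusion–exclusion, the interpolant is thus a signed sum of fewer than $2^d$ tensor-product interpolants. Its variance is at most $(4\sup_nV_n)^d$. □

All of these bounds concern the integrated variance, and we make no claim about the largest pointwise variance. We have not tried to optimize the constants.

The argument leaves us with two conclusions:

- The blow-up found in [Seg24] comes from the placement of the points. It is not forced by exact interpolation, by the minimal degree, or by keeping every old observation.
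- The limiting distribution of the points does not decide the matter. Independent arcsine points, nested Chebyshev points and the sequence of Theorem 2.1 all follow the arcsine law. Their variances are, respectively, infinite in expectation, at least $cn^2$ infinitely often, and bounded.
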